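# Adaptive Sliding Mode Fault Reconstruction with Fewer Sensors than Faults for a Class of Nonlinear Systems: Optimal Accuracy and Application to a PEM Fuel Cell Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reconstruction of $r$ time-varying faults from $p$ sensors, including the case $p<r$, in control-affine systems whose $m$ inputs can carry a small probing signal. We impose rank and injectivity conditions that hold near an operating point for generic plants with at least $r$ states. For Lipschitz faults and noise of size $\delta$, the least worst-case error over all probing strategies of a given amplitude and all estimators then has exact order $\delta^{2^{-k}}$, where $k$ is the least integer with $p(1+m+\dots+m^{k-1})\ge r$. Without noise, and while the state remains in the operating region, a finite-dimensional adaptive super-twisting observer recovers the state and the faults exactly in finite time. It uses a fixed Hölder continuous probe and no bound on the faults. For analytic semialgebraic plants, we also give a necessary and sufficient condition for faults of some finite smoothness to be determined in arbitrarily short time. Finally, in a fuel cell model with unchoked outlet, one pressure sensor is shown to recover a sufficiently smooth stack current and air leak.

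## I. INTRODUCTION

A controller can compensate a fault only if its time course is known. Sliding mode observers obtain this information from the equivalent output injection [2]. The method has been extended to nonlinear plants with uncertain parameters [3] and to higher relative degree [4]. Liu, Laghrouche and Wack [1] introduced an adaptive super-twisting (STW) observer in order to dispense with a known fault bound. All these schemes need an output channel for each fault, and [1] needs another for each uncertain parameter. In the setting of [1], accuracy under noise is essentially a question about differentiation, for which the optimal order $\delta^{1/2}$ is classical [5]; see [6] for recent optimality results.

A known input can supply information that the sensors lack. Auxiliary signals are used to discriminate between fault models [7], and universal inputs separate the states of analytic systems [8]. High-frequency injection creates virtual outputs [9], [10], including some of higher order [11]. Martinelli [12], [13] gives structural tests for local observability with known and unknown inputs. To our knowledge, these works give neither an exact finite-time observer for more arbitrary faults than sensors, nor the accuracy that such a reconstruction can attain.

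The question matters in applications where sensors are costly. One aim of [1] is to remove the current sensor from a polymer electrolyte membrane (PEM) fuel cell. That design keeps two pressure sensors, and its analysis treats the current as constant.

In this paper we determine when probing can replace sensors, and at what cost.

1. Under Assumption 1, which one generic sensor can satisfy, an adaptive observer is exact in finite time for all bounded Lipschitz faults that keep the state in the operating region (Theorems 1 and 2). Its probe has arbitrarily small amplitude but unbounded bandwidth.
2. For analytic semialgebraic plants the construction is complete. If any bounded inputs determine the faults in arbitrarily short time, the same type of observer reconstructs sufficiently smooth faults along trajectories that stay in a compact set (Theorem 3).
3. Under Assumptions 1 and 2, which are locally generic, the optimal worst-case error for Lipschitz faults has order $\delta^{2^{-k}}$, with $k$ as in the abstract (Theorem 4, the main result). With one input the exponent is $2^{-\lceil r/p\rceil}$. With two inputs it is within a factor of two of $p/(p+r)$. It does not depend on the state dimension.

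The observer is then applied to the fuel cell model of [1], with one pressure sensor and a time-varying current (Theorem 5). The results are theoretical, and no experiments are reported.

## II. PROBLEM FORMULATION

The plant is
$$
\dot x=G_0(x)+\sum_{i=1}^m u_iG_i(x)+W(x)f(t),\qquad y=h(x), \tag{1}
$$
with smooth data on an open set $\Omega\subset\mathbb R^n$. Here $y\in\mathbb R^p$, $f\in\mathbb R^r$ and $m\ge1$. The input is known and is scaled so that $|u|\le1$. Uncertain parameters that enter linearly are counted among the components of $f$, so they may vary with time.

We write $f\in\mathcal F^\ell$ if $f,\dots,f^{(\ell-1)}$ are bounded and Lipschitz. The fault bounds of [1] correspond to $\mathcal F^1$. The symbol $\|\cdot\|$ denotes the supremum over time, and $B^+$ the pseudo-inverse of $B$. Positive constants $c,C$ may change from line to line.

Let $\zeta=(x,v_0,v_1,\dots)$, where $v_j$ stands for $f^{(j)}$, and define
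$$
D_0=(G_0+Wv_0)\cdot\partial_x+\sum_{j\ge0}v_{j+1}\cdot\partial_{v_j},\qquad D_i=G_i\cdot\partial_x\quad(1\le i\le m).
$$
For a word $w=i_1\cdots i_j$ in the letters $0,\dots,m$, put $h_w=D_{i_1}\cdots D_{i_j}h$. This function depends only on $x,v_0,\dots,v_{j-1}$. Along trajectories with sufficiently smooth faults,
$$
\frac{d}{dt}h_w=h_{0w}+\sum_{i=1}^m u_ih_{iw}. \tag{2}
$$
Let $\mathcal O_N$ collect all $h_w$ with $|w|\le N$.

A *probe word* is a word without the letter $0$. Let $H_j(x)$ collect the $h_w$ for probe words of length less than $j$. It has $d_j=p(1+m+\dots+m^{j-1})$ components, and
$$
D_0H_j=a_j(x)+B_j(x)v_0,\qquad a_j=dH_j\,G_0,\qquad B_j=dH_j\,W .
$$
Fix a compact operating region $K\subset\Omega$.

**Assumption 1.** There are integers $N\ge k\ge1$ such that, on $K$, the map $H_N$ and its differential are injective and $B_k$ has rank $r$.

**Assumption 2.** Either $k=1$, or $B_{k-1}$ has rank $d_{k-1}<r$ on $K$.

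Assumption 2 is used only for the lower bound on the error. The rank condition of [1] corresponds to $k=1$. On $K$, Assumption 1 gives
$$
|x-x'|\le C|H_N(x)-H_N(x')|,\qquad v_0=B_k^+(x)\big(D_0H_k-a_k(x)\big). \tag{3}
$$

**Proposition 1.** *Let $r\le n$.*

*(i) Let $k,N$ be the least integers with $d_k\ge r$ and $d_N\ge n$. If the $N$-jet of $(G_1,\dots,G_m,W,h)$ at $x_*$ lies outside a certain proper algebraic set, then Assumptions 1 and 2 hold on a closed ball around $x_*$.*

*(ii) Let $p=1$, and suppose that $G_1\ne0$ and $\operatorname{rank}W=r$ on $K$. After almost any polynomial of degree at most $4n+3$ is added to $h$, Assumption 1 holds with $k=N=2n+1$.*

*Proof.* (i) Failure of a rank condition at $x_*$ is an algebraic condition on the jet, and an immersion is locally injective. One example therefore suffices. With the convention $x_l=0$ for $l>n$, let the $l$-th components of $h$ and $G_i$ be $x_l$ and $x_{p+m(l-1)+i}$. Take $W=[I_r\ \ 0]^T$. The components of $H_j$ are then $x_1,\dots,x_{d_j}$, and all rank conditions hold.

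(ii) We use the argument of Aeyels and Takens [14], [15] on the open set where $G_1\neq0$. The polynomials realize arbitrary $(2n+1)$-jets at two distinct points. In local coordinates with $G_1=\partial_1$, the map $H=(D_1^jh)_{j\le2n}$ consists of derivatives of distinct orders. Hence, for $x\ne x'$ and $|\xi|=1$, both $H(x)-H(x')$ and $dH(x)\xi$ are affine functions of the polynomial onto $\mathbb R^{2n+1}$. The pairs $(x,x')$ and $(x,\xi)$ range over manifolds of dimension at most $2n$. By Sard's theorem, for almost every polynomial neither expression has a zero. Finally, $dH\,W$ has rank $r$ because $dH$ is injective. ∎

## III. ADAPTIVE SLIDING MODE OBSERVER DESIGN

Put $U=(1,u_1,\dots,u_m)^T$ and $S(t)=\int_0^tU$. Each component of (2) has the form
$$
\dot a=U^Tb,\qquad a\in\mathbb R,\quad b\in\mathbb R^{m+1}. \tag{4}
$$
We construct a cell that recovers the whole vector $b$ from the scalar $a$.

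Call $u$ *$(\kappa,\tau)$-exciting* if
$$
\Big(\frac1\tau\int_E|\alpha+\beta^TS(t)|^2dt\Big)^{1/2}\ge\kappa\tau|\beta| \tag{5}
$$
for all $\alpha\in\mathbb R$, all $\beta\in\mathbb R^{m+1}$, and every set $E$ of measure at least $\tau/4$ contained in an interval of length $\tau$.

**Lemma 1.** *There is $c_m>0$, depending only on $m$, with the following property. Let $|u|\le1$ and*
$$
u_i(t)=u_i^{\rm nom}(t)+\sum_jA_j\cos(2\pi i\,t/\tau_j),\qquad i=1,\dots,m,
$$
*where $A_j>0$ and $\sum_j A_j\le1$. If*
$$
\tau_l\operatorname{Lip}(u^{\rm nom})+\sum_{j\ne l}A_j\min(\tau_j/\tau_l,\ \tau_l/\tau_j)\le c_mA_l, \tag{6}
$$
*then $u$ is $(c_mA_l,\tau_l)$-exciting. This remains true for sets $E$ of measure at least $\tau_l/8$.*

*Proof.* Rescale the interval by $t=t_0+\tau_l\xi$, $\xi\in[0,1]$. A nonzero combination of the functions $1,\xi,\sin2\pi i\xi,\cos2\pi i\xi$ $(1\le i\le m)$ has finitely many zeros. By compactness, its $L^2$ norm on any set of measure at least $1/8$ is at least $c$ times the norm of its coefficients.

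The function $S_i/\tau_l$ is the sum of an affine function, a term $A_l\sin(2\pi i\xi+\phi_i)/(2\pi i)$, and a remainder bounded by $C$ times the left side of (6). Indeed, the faster terms are bounded by their amplitudes, and Taylor's formula applies to the slower terms and to $u^{\rm nom}$.

Let $I$ be the $L^2$ norm of $(\alpha+\beta^TS)/\tau_l$ on the rescaled set, and write $\beta=(\beta_0,\beta')$. For small $c_m$ we obtain $I\ge cA_l|\beta'|$. Since $|u|\le1$, also $c|\beta_0|\le I+|\beta'|$. These inequalities give (5), after decreasing $c_m$. ∎

The next estimate is of Landau–Kolmogorov type. Similar estimates, and a roughness condition similar to Assumption 3, appear in the deterministic Norris lemma of [16].

**Lemma 2.** *Let $u$ be $(\kappa,\tau)$-exciting, and let $\dot z=U^Tb+d$ on an interval of length at least $\tau$. Then*
$$
\kappa\|b\|\le\|z\|/\tau+\|d\|+\tau\operatorname{Lip}(b).
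$$

*Proof.* Fix $t$ and a subinterval of length $\tau$ containing it. For $t'$ in that subinterval,
$$|z(t)+b(t)^T(S(t')-S(t))|\le\|z\|+\tau\|d\|+\tau^2\operatorname{Lip}(b).$$
Apply (5). ∎

**Assumption 3.** For some $\gamma\in(0,1/3)$ and $\kappa>0$, the input is $(\kappa\tau^\gamma,\tau)$-exciting for every $\tau\in(0,1]$.

**Remark 1.** Let $u^{\rm nom}$ be Lipschitz with $\|u^{\rm nom}\|<1$, and let $Q$ be a large integer depending only on $m$. For every small $A>0$, the input
$$
u_i(t)=u_i^{\rm nom}(t)+A\sum_{j\ge0}Q^{-\gamma j}\cos(2\pi i\,Q^jt) \tag{7}
$$
satisfies Assumption 3. Indeed, the sum in (6) is at most $2A_l\sum_{j\ge1}Q^{-2j/3}$, so (6) holds for all large $l$. Given $\tau\le1$, choose such an $l$ with $c\tau\le\tau_l\le\tau$. An interval of length $\tau$ is covered by at most $2\tau/\tau_l$ subintervals of length $\tau_l$. One of them meets $E$ in measure at least $\tau_l/8$, and Lemma 1 applies there. The probe in (7) does not depend on the plant.

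The cell receives a signal $s$ that approximates $a$. Its states are $\hat a$, $\hat b$ and a symmetric matrix $X$ of order $m+3$, with $X(0)=0$. Put
$$
e=s-\hat a,\qquad \psi=(1,S^T,s)^T,\qquad \tau=|X|_*,
$$
where $|\cdot|_*$ is the trace norm. Let $M$ be the upper left block of $X$ of order $m+2$, and let $\mu$ be the column to its right. Let $b^*(X)$ consist of the last $m+1$ entries of $M^{-1}\mu$. The cell is
$$
\begin{aligned}
\dot{\hat a}&=U^T\hat b+2\sqrt L\,|e|^{1/2}\operatorname{sign}(e),\\
\dot{\hat b}&\in4L\operatorname{Sign}\big(b^*(X)-\hat b\big),\\
\dot X&\in\chi\,\frac{\psi\psi^T}{|\psi|^2}-\frac{X}{|X|_*},\qquad
\chi\in1+\tfrac18\operatorname{Sign}\Big(\min\big(1,\sqrt{|e|/L}\big)-\tau^{1-\gamma}\Big).
\end{aligned} \tag{8}
$$
Here $\operatorname{Sign}(v)=v/|v|$, and it is the closed unit ball when $v$ is zero or undefined. At $X=0$, the term $X/|X|_*$ is the closed unit ball of the trace norm. The gain starts at any positive value, is constant on each interval $[j,j+1)$, and obeys
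$$
L(j+1)=\begin{cases}L(j),& e\equiv0\text{ on }[j,j+1],\\ L(j)+1,&\text{otherwise.}\end{cases} \tag{9}
$$

The right side of (8) is measurable in time and upper semicontinuous in the state. It has compact convex values and at most linear growth. Solutions therefore exist for all $t\ge0$ [17].

**Remark 2.** The gains $2\sqrt L$ and $4L$ are those of [1], and (9) is a sampled form of the adaptation used there. The matrix $X$ performs least squares with variable forgetting, an idea going back to [18]. Here its memory $\tau$ shrinks with the error, and its fit supplies the direction of the discontinuous injection.

**Theorem 1.** *Let Assumption 3 hold, and let $s$ be measurable with $\|s\|\le R$. Suppose that for $t\ge T_0$, equation (4) holds, $b$ is $R$-Lipschitz, $|a|,|b|\le R$ and $|s-a|\le\delta$. Every solution of (8) has the following properties.*

*(i) If $\delta=0$ and (9) is used, then $L$ is eventually constant, and $\hat a=a$, $\hat b=b$ after a finite time.*

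*(ii) There is $L_*=L_*(R,\kappa,m)$ such that, for constant $L\ge L_*$ and $\delta\le1/256$,*
$$
|\hat b-b|\le C\delta^\nu,\qquad \nu=\frac{1-3\gamma}{2-2\gamma},
$$
*after a finite time. Neither this time nor $C$ depends on $\delta$ or on the noise.*

*Proof.* Put $e_0=a-\hat a$, $\beta=b-\hat b$ and $g=\tau^{1-\gamma}$.

*Step 1: the filter.* On a component of $\{\tau>0\}$ with left endpoint $t_0$, we have $X(t_0)=0$. Variation of constants gives
$$
X(t)=\int_{t_0}^t\exp\Big(-\int_{t'}^t\frac1\tau\Big)\,\chi\,\frac{\psi\psi^T}{|\psi|^2}\,dt'. \tag{10}
$$
Thus $X$ is positive semidefinite, $\tau=\operatorname{tr}X$, and $\dot\tau=\chi-1$ there. It follows that $\tau$ is $\frac18$-Lipschitz and $\tau\le1$.

At almost every point of $\{X=0\}$ we have $\dot X=0$, which excludes $\chi=9/8$. Hence, almost everywhere, $\dot\tau=1/8$ when $\min(1,\sqrt{|e|/L})>g$, and $\dot\tau=-1/8$ under the opposite strict inequality.

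*Step 2: accuracy of the fit.* From now on let $t\ge T_0+1$. Suppose $\tau=\tau(t)>0$. By (10), $b^*$ is the slope in the least squares fit of $s$ by an affine function of $S$, with weight
$$
\omega(t')=\chi(t')\exp\Big(-\int_{t'}^t\frac1\tau\Big)\frac{|\psi(t)|^2}{|\psi(t')|^2}.
$$
Write $\sigma=t-t'$. By Step 1, $t-t_0\ge8\tau$. The exponential is at most $(1+\sigma/(8\tau))^{-8}$, and it is at least $\exp(-8/7)$ for $\sigma\le\tau$. Moreover $|\psi|\ge1$ and $|\psi(t)-\psi(t')|\le2R+2\sigma$. Therefore
$$
\omega\le C(1+\sigma/\tau)^{-6},\qquad\text{and}\qquad\omega\ge c\ \text{ for }\sigma\le\tau.
$$
In particular $M$ is invertible, by (5). We also have
$$
|s(t')-a(t)-b(t)^T(S(t')-S(t))|\le\delta+C\sigma^2 .
$$
For $t'\ge T_0$ this follows from (4). For $t'<T_0$ it follows from boundedness, since $\sigma>1$.

The squared weighted norm of this residual is at most $C\tau(\delta+\tau^2)^2$. Its orthogonal projection onto the affine functions of $S$ has slope $b^*-b(t)$. By Assumption 3, the squared norm of that projection is at least $c\tau^{3+2\gamma}|b^*-b(t)|^2$. Consequently
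$$
|b^*-b|\le\Gamma\big(g+\delta\tau^{-1-\gamma}\big),\qquad\Gamma=\Gamma(R,\kappa,m). \tag{11}
$$

*Step 3: a short memory implies a small error.* We claim that
$$
|\beta(t)|\le C\big(\sigma^{1-3\gamma}+\delta\sigma^{-1-\gamma}\big)\quad\text{if }0<\sigma\le\tfrac1{16}\text{ and }\tau(t)\le\sigma, \tag{12}
$$
where $C$ may depend on $L(t)$.

Let $J=[t-16\sigma,t]$, and let $E\subset J$ be the set where $\min(1,\sqrt{|e|/L})\le g$. Step 1 gives $\sigma\ge\tau(t)\ge(16\sigma-2|E|)/8$, so $|E|\ge4\sigma$. On $J$ we have $\tau\le3\sigma<1$. Thus $|e_0|\le C\varrho$ on $E$, where $\varrho=\sigma^{2-2\gamma}+\delta$.

Put $P=\sup_J|e|$. Since $\beta$ is Lipschitz and
$$
\dot e_0=U^T\beta-2\sqrt L\,|e|^{1/2}\operatorname{sign}(e), \tag{13}
$$
there is $\alpha$ such that $|e_0-\alpha-\beta(t)^TS|\le C(\sigma^2+\sigma\sqrt P)$ on $J$. Comparing any point of $J$ with a point of $E$ gives $P\le C(\varrho+\sigma|\beta(t)|+\sigma\sqrt P)$. Since $\sigma^2\le\varrho$, this yields $P\le C(\varrho+\sigma|\beta(t)|)$. Now (5), applied to $E$, gives
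$$
\sigma^{1+\gamma}|\beta(t)|\le C(\varrho+\sigma\sqrt P)\le C\varrho+C\sigma^{1-\gamma/2}\big(\sigma^{1+\gamma}|\beta(t)|\big)^{1/2}.
$$
Young's inequality and $\sigma^{2-\gamma}\le\varrho$ prove (12).

*Step 4: convergence.* Let $L\ge L_*=\max(R,24\Gamma)$, and take the Lyapunov function
$$
V=\max\big(g,\ 2\sqrt{|e_0|/L},\ 4|\beta|/L\big).
$$
Between gain updates, it is locally Lipschitz in time wherever it is positive. Suppose $V>C_1\delta^\nu$ with $C_1$ large. Since $\nu<1/2$, we have $\delta\le LV^2/16$. There are three cases.

* If $V=g$, then $|e|\le5LV^2/16<Lg^2$. Hence $\dot\tau=-1/8$ and $\dot g\le-1/12$.
* If $V=2\sqrt{|e_0|/L}$, then $e$ has the sign of $e_0$ and $|e|\ge3LV^2/16$. By (13), $\frac d{dt}|e_0|\le(\sqrt2/4-\sqrt3/2)LV\le-LV/2$. This term of $V$ has derivative at most $-1$.
* If $V=4|\beta|/L$, then $\tau>0$ and $\delta\tau^{-1-\gamma}\le V$. For $\delta=0$, this follows by letting $\sigma\to0$ in (12). For $\delta>0$, (12) with $\sigma=\delta^{1/(2-2\gamma)}$ excludes $\tau\le\sigma$. Now (11) gives $|b^*-b|\le2\Gamma V\le|\beta|/3$. The angle between $b^*-\hat b$ and $\beta$ thus has cosine at least $1/2$, so $\frac d{dt}|\beta|\le R-2L\le-L$.

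Therefore $\dot V\le-1/12$ almost everywhere on $\{V>C_1\delta^\nu\}$. The value $V(T_0+1)$ is bounded independently of the noise. This proves (ii).

*Step 5: adaptation.* Let $\delta=0$. If $L$ increased infinitely often, it would exceed $L_*$. An increase of $L$ cannot increase $V$, so Step 4 would give $e\equiv0$ after a finite time, a contradiction. Thus $L$ is eventually constant, and (9) gives $e\equiv0$ from then on. By (13), eventually $U^T\beta=0$ with $\beta$ Lipschitz. Lemma 2, with the scale tending to zero, gives $\beta=0$. ∎

## IV. FAULT RECONSTRUCTION

The cells are connected as in a step-by-step observer [4], but along a tree. To each component of $h_w$ we attach one cell, whose output $\hat b$ estimates the corresponding components of $h_{0w},\dots,h_{mw}$. The cells of the empty word receive $y$. Every other cell receives the estimate produced by its parent.

Under Assumption 1, use cells for the probe words of length less than $N$, and set
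$$
\hat x\in\arg\min_{x'\in K}|H_N(x')-\hat H_N|,\qquad
\hat f=B_k^+(\hat x)\big(\widehat{D_0H_k}-a_k(\hat x)\big). \tag{14}
$$

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $f\in\mathcal F^1$, and let $x(t)\in K$ for all $t\ge0$. With exact measurements and the law (9), all gains are bounded, and $\hat x=x$, $\hat f=f$ after a finite time.*

*If instead the gains are constant and sufficiently large, chosen level by level, then measurement noise of small size $\delta$ leaves errors $O(\delta^{\nu^N})$ after a finite time.*

*Proof.* For a probe word $w$, the functions $h_{iw}$, $0\le i\le m$, depend only on $(x,f)$. They are therefore bounded and Lipschitz in time. By induction on $|w|$, each cell has a bounded input that is eventually exact. By Theorem 1(i), its output has the same properties. Then (3) and (14) give the first claim.

With noise, use Theorem 1(ii) in the same induction. The cell outputs are bounded uniformly in the noise, because their speeds and settling times are. Each of the $N$ levels multiplies the error exponent by $\nu$. Finally, $|H_N(\hat x)-H_N(x)|\le2|\hat H_N-H_N(x)|$, and (3) applies. ∎

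**Remark 3.** A Lipschitz input can hide a fault. Suppose $B_1$ has rank $p<r$, and let $y^0$ be the output of a fault-free trajectory. From its state at time $t_0$, apply
$$
f=B_1^+\Big(\dot y^0-dh\,\big(G_0+\textstyle\sum_iu_iG_i\big)\Big)+(t-t_0)(I-B_1^+B_1)v,
$$
with $0\ne v\in\ker B_1(x(t_0))$ and all coefficients evaluated at $x(t)$. If $u$ is Lipschitz near $t_0$, this is a nonzero Lipschitz fault that produces $y=y^0$ on a short interval.

When Assumption 1 fails, words containing the letter $0$ may still reveal the fault. We now show that, for Nash plants, they reveal it whenever arbitrarily short experiments can. A function is *Nash* if it is analytic and semialgebraic. Examples are rational functions without poles and rational powers of positive Nash functions.

**Theorem 3.** *Let $\Omega$ be connected and semialgebraic, and let the data of (1) be Nash. The following are equivalent.*

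*(a) There is $\ell\ge1$ such that, for every $T>0$, some measurable input with $|u|\le1$ has this property: any two trajectories on $[0,T]$ with faults in $\mathcal F^\ell$ and equal outputs have equal faults.*

*(b) There is $N\geq1$ such that $\mathcal O_N(\zeta)=\mathcal O_N(\zeta')$ implies $v_0=v_0'$.*

*Suppose these conditions and Assumption 3 hold. Then the adaptive cells for all words of length less than $N$, followed by a static map, reconstruct every $f\in\mathcal F^N$ exactly in finite time from noise-free outputs, provided the state stays in a compact subset of $\Omega$.*

*Proof.* Assume (b), and write $v_0=\Phi(\mathcal O_N)$, with $\Phi=0$ off the image of $\mathcal O_N$. The induction in Theorem 2 shows that $\Phi(\hat{\mathcal O}_N)$ is eventually exact. For (a), take $\ell=N$ and the input (7). Apply Lemma 2 to the differences of (2), with the scale tending to zero. By induction, equal outputs force equal $h_w$ for $|w|\le N$, and hence equal faults.

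Now suppose (b) fails. An ideal is *real* if it contains $g_1^2+\dots+g_j^2$ only when it contains every $g_i$. We use two facts from [19, Sections 4.1 and 8.6].

* (R1) If an ideal $I$ of a commutative ring contains no element of the form $q^{2j}+{}$(sum of squares), then some real prime ideal contains $I$ but not $q$.
* (R2) A real ideal of the ring of Nash functions on a connected open semialgebraic set contains every Nash function that vanishes on its zero set.

Let $\mathcal R_\ell$ be the ring of Nash functions of
$$
Z=(x,v_0,\dots,v_{\ell-1},x',v_0',\dots,v_{\ell-1}')\in(\Omega\times\mathbb R^{r\ell})^2,
$$
and let $\mathcal R=\bigcup_\ell\mathcal R_\ell$. Acting on both copies, the $D_i$ are derivations of $\mathcal R$. They preserve the ideal $I$ generated by the components of all $h_w(\zeta)-h_w(\zeta')$.

Put $q=|v_0-v_0'|^2$. A relation $q^{2j}+{}$(sum of squares)${}\in I$ would involve finitely many words and would imply (b). By (R1), some real prime $\mathfrak p$ contains $I$ but not $q$. By Zorn's lemma we may take $\mathfrak p$ minimal with these properties.

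Let $\mathbb K$ be the fraction field of $\mathcal R/\mathfrak p$. For each $i$, consider the standard Taylor homomorphism
$$
\mathcal R\to\mathbb K[[t]],\qquad \varphi\mapsto\sum_j(D_i^j\varphi\bmod\mathfrak p)\,t^j/j!.
$$
In the domain $\mathbb K[[t]]$, a sum of nonzero squares is nonzero. The kernel is therefore a real prime between $I$ and $\mathfrak p$. Minimality gives $D_i\mathfrak p\subset\mathfrak p$.

Fix $\ell\ge1$ and put $\mathfrak p_\ell=\mathfrak p\cap\mathcal R_\ell$. Choose $g=(g_1,\dots,g_d)$ in $\mathfrak p_\ell$, with $d$ maximal, such that $\partial g/\partial Z$ has rank $d$ over $\mathbb K$. Let $\Delta\notin\mathfrak p_\ell$ be a minor of order $d$ of this matrix. Write
$$
D_0g=\theta+\Theta\,(v_\ell,v_\ell'),
$$
where $\theta,\Theta$ have entries in $\mathcal R_\ell$. Since $D_0g\equiv0$ modulo $\mathfrak p$, the linear system $\theta+\Theta\mu=0$ is solvable over $\mathbb K$. It is then solvable over the fraction field of $\mathcal R_\ell/\mathfrak p_\ell$. Let $\mu=\mu_1/\mu_0$ be a solution, with $\mu_0\notin\mathfrak p_\ell$. By primality and (R2), there is a zero $Z_*$ of $\mathfrak p_\ell$ at which $q\mu_0\Delta\ne0$.

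Near $Z_*$, the set $\mathcal M=\{g=0\}$ is a connected analytic manifold. We claim that every $\varphi\in\mathfrak p_\ell$ vanishes on it. The minors of $\partial(g,\varphi)/\partial Z$ obtained by bordering $\Delta$ are the derivatives of $\varphi$ along vector fields that are tangent to $\mathcal M$ and span its tangent spaces. By maximality of $d$, these minors belong to $\mathfrak p_\ell$. By iteration, all derivatives of $\varphi|_{\mathcal M}$ vanish at $Z_*$. Analyticity proves the claim.

Thus $h(x)-h(x')$, $\theta+\Theta\mu$ and $D_ig$ for $i\ge1$ all vanish on $\mathcal M$. Close the doubled system by the feedback $(v_\ell,v_\ell')=\mu(Z)$. All its vector fields are then tangent to $\mathcal M$. Hence there is $T>0$ such that, for every input with $|u|\le1$, the solution from $Z_*$ stays in $\mathcal M\cap\{q>0\}$ on $[0,T]$. It consists of two trajectories with equal outputs and different faults in $\mathcal F^\ell$. Since $\ell$ was arbitrary, (a) fails. ∎

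## V. OPTIMAL ACCURACY UNDER MEASUREMENT NOISE

Fix $T>0$, $\rho>0$, an amplitude $\bar u\in(0,1]$ and a nonempty set $K_0\subset K$. A trajectory on $[0,T]$ is *admissible* if $x(0)\in K_0$, $|u|\le\bar u$, $|f|\le\rho$ and $\operatorname{Lip}(f)\le\rho$. We suppose that admissible trajectories stay in $K$. In Proposition 1(i), this holds when $K_0$ is a smaller concentric ball and $T$ is small.

A *design* has two parts. The first is a causal rule that chooses $u$, with $|u|\le\bar u$, from the noisy output and gives a well-posed closed loop. The second is an arbitrary map from the record to an estimate $\hat f(T)$. Both may depend on $\delta$, $\rho$ and $K_0$. Define
$$
\mathcal E(\delta)=\inf_{\rm designs}\ \sup\,|\hat f(T)-f(T)|,
$$
where the supremum is over admissible trajectories and measurement noises bounded by $\delta$.

**Theorem 4.** *Under Assumptions 1 and 2, there are $c,C>0$ such that, for all small $\delta>0$,*
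$$
c\,\delta^{2^{-k}}\le\mathcal E(\delta)\le C\,\delta^{2^{-k}}.
$$
*The upper bound needs only Assumption 1. It is attained with an open-loop input whose components are sums of $N$ sinusoids, and it holds for both $x$ and $f$ on all of $[0,T]$.*

*Proof.* Put $\varepsilon=\delta^{2^{-k}}$ and $\tau_j=\delta^{2^{-j-1}}$ for $0\le j<k$. Thus $\tau_0^2=\delta$, $\tau_{k-1}=\varepsilon$, and each scale is the square of the next. For two trajectories $(x,f)$ and $(x',f')$ with the same input, write
$$
z_w=h_w(\zeta)-h_w(\zeta'),\qquad \Delta=\|x-x'\|,
$$
and let $Z_j$ be the largest $\|z_w\|$ over probe words of length $j$.

*Upper bound.* For a small $\lambda$ to be fixed below, put $\tau_j=\lambda^{2^{N-1-j}}$ for $k\le j<N$. Take
$$
u_i(t)=\frac{\bar u}{N\sqrt m}\sum_{j=0}^{N-1}\cos(2\pi i\,t/\tau_j).
$$
If $\lambda$ is small and then $\delta$ is small, all scales are at most $T$ and (6) holds at each of them. So $u$ is $(\kappa,\tau_j)$-exciting for every $j$, with $\kappa$ independent of $\lambda$ and $\delta$. The constants $C$ below are also independent of $\lambda$ and $\delta$.

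Let the estimator return any admissible $(x',f')$ whose output is within $\delta$ of the record. Then $Z_0\le2\delta$. For a probe word $w$ of length $j<k$, Lemma 2 and (2) give
$$
\max_{0\le i\le m}\|z_{iw}\|\le C(Z_j/\tau_j+\tau_j).
$$
By induction, $Z_j\le C\tau_j^2$ for $j<k$. Let $Y,Y'$ be the values of $D_0H_k$ along the two trajectories. We obtain
$$
Z_j\le C\varepsilon\quad(j\le k),\qquad\|Y-Y'\|\le C\varepsilon. \tag{15}
$$
By (3) and (1), both $\|f-f'\|$ and $\|\dot x-\dot x'\|$ are at most $C(\Delta+\varepsilon)$.

It remains to recover the other state coordinates with no further loss of exponent. For a probe word $w$, (3) lets us write $h_{0w}=\Psi_w(x,Y)$ with $\Psi_w$ smooth. By (15),
$$
z_{0w}=\big[\Psi_w(x,Y')-\Psi_w(x',Y')\big]+O(\varepsilon).
$$
Since $|\dot Y'|\le C$, the bracket has Lipschitz constant at most $C(\Delta+\varepsilon)$ in time. The same is true of $z_{iw}$ for $i\ge1$. Lemma 2, with the $O(\varepsilon)$ term as $d$, gives
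$$
Z_{j+1}\le C\big(Z_j/\tau_j+\varepsilon+\tau_j\Delta\big),\qquad k\le j\le N-2 .
$$
Starting from (15) and using $\tau_{j+1}^2=\tau_j$, we find $Z_j\le C_\lambda\varepsilon+C\tau_j^2\Delta$ for $k\le j<N$. Then (3) yields
$$\Delta\le C_\lambda\varepsilon+C\lambda^2\Delta.$$
Fix $\lambda$ with $C\lambda^2\le1/2$. It follows that $\Delta$ and $\|f-f'\|$ are $O(\varepsilon)$.

*Lower bound.* Fix any design. Let $x'$ be a closed-loop trajectory with no fault and no noise, and let $u$ be its input. We construct a faulty trajectory $x$ with the same input.

Put $t_0=T-\varepsilon$, and abbreviate $H=H_{k-1}$, $a=a_{k-1}$, $B=B_{k-1}$ and $\Pi=I-B^+B$. By Assumption 2, $BB^+=I$ near $K$, and there is a unit vector $v\in\ker B(x'(t_0))$. Let $\Lambda$ be diagonal, with entry $1/\tau_j$ on the words of length $j$. Take $x=x'$ and $f=0$ until $t_0$. Afterwards take
$$
f=B^+(x)\Big(a(x')-a(x)-\Lambda\big(H(x)-H(x')\big)\Big)+\eta\,(t-t_0)\,\Pi(x)v, \tag{16}
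$$
where $\eta\in(0,1]$. For $k=1$ the first term is absent, $\Pi=I$, and $v$ is any unit vector. Substitution in (2) gives, for probe words of length $j\le k-2$,
$$
\dot z_w=-z_w/\tau_j+\sum_{i=1}^mu_iz_{iw},\qquad z_w(t_0)=0 .
$$
Consequently
$$
Z_j\le C\tau_jZ_{j+1},\qquad\|\dot z_w\|\le CZ_{j+1}. \tag{17}
$$

Work first on the largest initial part of $[t_0,T]$ on which $|x-x'|\le\varepsilon$. The constants below do not depend on $\eta$, $\delta$ or the design. Since $Z_j\le C\Delta$ for $j<k$, (16) and (17) give $\|f\|\le C(\Delta+\eta\varepsilon)$. Integrating (1) gives $\Delta\le C\varepsilon(\Delta+\eta\varepsilon)$. Hence $\Delta\le C\eta\varepsilon^2$ for small $\delta$, and the construction reaches time $T$.

Now $Z_{k-1}\le C\eta\tau_{k-1}^2$. Downward induction in (17) yields
$$
Z_j\le C\eta\tau_j^2\quad(j<k),\qquad\|\dot z_w\|/\tau_{|w|}\le C\eta\quad(|w|\le k-2).
$$
In particular $Z_0\le C\eta\delta$. Differentiating (16), and using the second bound and $\|\dot x-\dot x'\|\le C\eta\varepsilon$, we get $\|f\|+\|\dot f\|\le C\eta$. Also $f(t_0)=0$. Fix $\eta$ so small that the trajectory is admissible and $Z_0\le\delta$.

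The two terms of (16) are orthogonal, and $\Pi(x(T))v=v+O(\varepsilon)$. Thus $|f(T)|\ge\eta\varepsilon/2$. With the noise $h(x')-h(x)$, this trajectory produces the fault-free record. The design therefore applies the same input and returns the same estimate in both cases. In one of them its error is at least $\eta\varepsilon/4$. ∎

**Remark 4.** Assumptions 1 and 2 force $k$ to be the least integer with $d_k\ge r$. Thus $k=\lceil r/p\rceil$ for $m=1$, and $k=\lceil\log_2(1+r/p)\rceil$ for $m=2$. For seven faults and one sensor, a second probing input raises the optimal exponent from $1/128$ to $1/8$.

When $N=k$, the exponent $\nu^N$ of Theorem 2 tends to the optimal one as $\gamma\to0$. That observer and its probe do not use $\delta$.

**Remark 5.** Consider $n$ stirred tanks in series, with an unknown source in each tank and one sensor at the outlet:
$$
\dot x_j=(1+u)(x_{j+1}-x_j)+f_j,\qquad x_{n+1}=0,\qquad y=x_1 .
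$$
Here $H_n$ is linear and triangular with unit diagonal, and $W=I$. Both assumptions hold on every compact set, with $k=N=n$. A small modulation of the flow therefore recovers all $n$ bounded Lipschitz sources, and the optimal error has order $\delta^{2^{-n}}$ for every horizon $T$.

## VI. APPLICATION TO PEM FUEL CELL SYSTEMS

With an unchoked cathode outlet, the model used in [1] reads
$$
\begin{aligned}
\dot x_1&=-(c_1+c_8)(x_1-x_4)-\varphi(x_1)-c_4\xi,\\
\dot x_2&=-c_8(x_1-x_4)-\vartheta(x_1)x_2,\\
\dot x_3&=-c_9x_3-c_{10}A_c\,\varpi(x_4)+c_{13}u,\\
\dot x_4&=c_{14}\big(1+c_{15}\varpi(x_4)\big)\big(A_cx_3+c_{16}(x_1-x_4)-f\big).
\end{aligned} \tag{18}
$$
The states are the cathode pressure, the nitrogen pressure, the compressor speed and the supply manifold pressure. The unknown signals are the stack current $\xi$ and the air leak $f$. All constants are positive, the scaling of $u$ is absorbed in $c_{13}$, and
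$$
\varpi=(x_4/c_{11})^{2/7}-1,\qquad\varphi=(x_1-c_2)\vartheta,\qquad\vartheta=c_0\sqrt{s^{-10/7}-s^{-12/7}},\qquad s=x_1/c_{11}.
$$
We work in the region $1<s<(6/5)^{7/2}$, $x_4>c_{11}$. At the temperature used in [1], the saturation pressure $c_2$ is about $47$ kPa, less than half the atmospheric pressure $c_{11}$.

**Theorem 5.** *Let $c_2\le c_{11}/2$ and $(\xi,f)\in\mathcal F^6$, and let Assumption 3 hold. Suppose the state stays in a compact subset of the above region. From the single noise-free output $y=x_4$, a finite-dimensional observer recovers $x_1$ and $\xi$ exactly in finite time, and $x_2$, $x_3$ and $f$ with exponentially decaying errors.*

*Proof.* If a quantity is a smooth function of $\mathcal O_j$, its derivatives by the $D_i$ are smooth functions of $\mathcal O_{j+1}$. The last equation of (18) shows that
$$q_1=A_cx_3+c_{16}x_1-f$$
is a smooth function of $\mathcal O_1$. Put $P(x_1)=(c_1+c_8-c_9)x_1+\varphi(x_1)$. Up to a known function of $x_4$, the quantity $-(D_0q_1+c_9q_1)/c_{16}$ equals
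$$
q_2=P(x_1)+c_4\xi+(\dot f+c_9f)/c_{16}.
$$
The function $D_0q_2$ does not involve $x_3$, and it involves $x_4$ only through $(c_1+c_8)P'(x_1)x_4$. Therefore
$$
D_1D_0^2q_2=c_{13}c_{14}A_c(c_1+c_8)\big(1+c_{15}\varpi(x_4)\big)P'(x_1).
$$
So $P'(x_1)$ is a smooth function of $\mathcal O_5$.

We check that $P''=\varphi''<0$. Put $z=s^{-2/7}\in(5/6,1)$ and $E(s)=z^5-z^6$. The sign of $\varphi''$ is that of
$$
2E'+(s-c_2/c_{11})\big(E''-E'^2/(2E)\big).
$$
Here $s^2E''=z^5(170-228z)/49<0$ and $s-c_2/c_{11}\ge s/2$. The expression is thus at most
$$2E'+sE''/2=z^5(54z-55)/(49s)<0.$$

It follows that $x_1$ is a smooth function of $\mathcal O_5$. By the first equation of (18), $\xi$ is a smooth function of $\mathcal O_6$. By Theorem 1(i), the cells for words of length less than six recover $q_1$, $x_1$ and $\xi$ in finite time. During the transient, the estimate of $x_1$ is confined to the closure of its range.

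Finally, run copies of the second and third equations of (18), driven by $\hat x_1$, $y$ and $u$. Their errors eventually decay at the rates $\vartheta(x_1)\ge c>0$ and $c_9$. The estimate $\hat f=A_c\hat x_3+c_{16}\hat x_1-\hat q_1$ then converges exponentially. ∎

**Remark 6.** The restriction on the flow regime is needed. With a choked outlet, $\vartheta$ is constant. For constant $d$, adding $d$ to $x_1$, $c_{16}d$ to $f$ and $-(c_1+c_8+\vartheta)d/c_4$ to $\xi$ then leaves $y$ unchanged for every input.

Theorem 5 is a structural result. Its observer has six levels of cells and should be expected to be very sensitive to noise.

## VII. CONCLUSION

For the plants considered here, a sensor for each fault is not necessary. Under Assumption 1, a small rough probe and a tree of adaptive STW cells give exact finite-time reconstruction with no known fault bound. For Nash plants, the same construction applies to sufficiently smooth faults whenever arbitrarily short experiments can determine them.

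Missing sensors are paid for in accuracy. Under Assumptions 1 and 2, each additional level of virtual outputs needed to reach the number of faults halves the noise exponent, and no feedback or estimator avoids this loss.

The lower bound is a worst-case statement about Lipschitz faults, and the fault (16) depends on the applied input. The optimal exponents for smoother faults, and for faults independent of a random probe, are not determined here.
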